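# THE EXACT RATE REGION OF SUB-NYQUIST BLIND DECONVOLUTION FOR GENERIC OFF-GRID FILTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unknown source is observed through $N\ge2$ filters, each made of $L\ge2$ spikes with real amplitudes and continuous delays. Channel $n$ supplies $K_n$ consecutive Fourier samples centred at zero, where $K_1\ge\dots\ge K_N$, and the source spectrum is nonzero at these frequencies. Earlier work left a gap between a necessary count of $2L$ samples and a sufficient count of $2L^2$. We close this gap for generic filters. Almost every tuple of filters is identifiable, up to a common scaling and cyclic shift, if and only if $K_N\ge 2L+1$ and $\sum_{n\ge2}(K_n-2L)\ge 2L-1$. In this sense two channels need exactly $4L-1$ samples each. Moreover, all channels can run at the known-source rate exactly when $N\ge2L$. The sufficient condition extends to complex amplitudes and damped exponentials.

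***Index Terms*—** Sub-Nyquist sampling, multichannel blind deconvolution, off-grid spikes, generic identifiability, Hankel matrices

## 1. INTRODUCTION

Radar, sonar and ultrasound receivers record a few delayed echoes of one pulse. When the pulse is known, $2L$ consecutive Fourier samples determine $L$ echoes [3], and a suitable kernel obtains these from equally many time samples [4]. When the pulse is unknown, several receivers must cooperate. The cost of each receiver depends on its sampling rate, so one wants to know which combinations of rates are feasible.

Mulleti, Lee and Eldar [1] studied this continuous-time sparse multichannel blind deconvolution (CT-S-MBD) problem, after treating its discrete version in [2]. For coprime filters, their design takes $2L^2$ samples from each of two channels and $2L$ from the others. Their necessary count is $2L$. As channels are added the average count tends to $2L$, but two receivers keep a quadratic rate.

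Other results use additional structure. In [5, 6] the channels have a common support, and the uniqueness theorem of [6] uses infinitely many snapshots. The optimal counts of [7] concern a generic sensing matrix with a subspace or joint-sparsity constraint. The convex method of [8] is guaranteed when a dual certificate exists.

In this paper we find all rates at which almost every tuple of real off-grid filters is identifiable from centred consecutive samples (Theorem 1). The quadratic count falls to $4L-1$ with two channels and to $2L+1$ with $2L$ channels, and no further. Unlike the guarantee in [1], ours excludes an unspecified null set of filters. Uniqueness is nevertheless proved against *all* competing $L$-sparse filters.

Counting parameters suggests the answer but does not prove it. Neither the frequencies nor the competitor can be assumed generic, and a Jacobian of full rank gives only local uniqueness. For two channels we move one filter towards an explicit sequence with $2L-2$ spectral zeros, and show that any competitor must acquire the same zeros. For more channels we use the independence of certain conormal vectors. When there are exactly as many equations as unknowns, we construct an open set of ambiguous real filters.

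Several tools are borrowed. Comparing the tangent spaces of two decompositions is standard for secant varieties [9]. The logarithmic conormal spaces come from likelihood geometry [10], and Step 1 in the proof of Theorem 3 is a form of [11, Prop. 2.10]. Lemma 2 follows the style of Lovász's arguments on generic flats [12]. The linearity of the fibres of a Gauss map is classical [13]. We prove the versions that we need.

Section 2 sets up the problem, Section 3 states and proves the results, and Section 4 concludes.

*Notations:* $\mathrm j=\sqrt{-1}$ and $[N]=\{1,\dots,N\}$. A *window* is a finite interval of integers. Sequences are multiplied and divided entrywise, and orthogonality refers to the bilinear pairing $\sum_k\lambda_kw_k$. An *affine* sequence is one of the form $\alpha+\beta k$. *Generic* means outside a proper algebraic subset, and *dense* refers to the Zariski topology.

## 2. PROBLEM FORMULATION

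Let $L,N\ge2$. The channel outputs are $y_n=f*h_n$, where

$$h_n(t)=\sum_{\ell=1}^La_{n,\ell}\,\delta(t-\tau_{n,\ell}),\qquad a_{n,\ell}\in\mathbb R,\quad \tau_{n,\ell}\in[0,\tau_{\max}).\tag{1}$$

Write $Y_n(k)$, $F(k)$ and $H_n(k)$ for the Fourier transforms at $k\omega_0$. The measurements are

$$Y_n(k)=F(k)H_n(k),\qquad k\in\mathcal K_n,\quad n\in[N].\tag{2}$$

We make three assumptions.

**A1** The spacing satisfies $0<\omega_0\le2\pi/\tau_{\max}$.

**A2** The sets are $\mathcal K_n=\{-m_n,\dots,m_n\}$, and their sizes $K_n=2m_n+1$ satisfy $K_1\ge\dots\ge K_N$.

**A3** $F(k)\neq0$ on $\mathcal K_1$. The source is otherwise arbitrary.

For real signals, $K_n$ is the number of real values that channel $n$ acquires. The corresponding sampling rate is $K_n\omega_0$ [4].

**Definition 1 (Identifiability).** *The filters are identifiable if, whenever filters $\hat h_n$ of the form (1) and numbers $\hat F(k)$ reproduce (2), there are real $\alpha\ne0$ and $\tau$ with $\hat H_n(k)=\alpha e^{-\mathrm jk\omega_0\tau}H_n(k)$ for all $n\in[N]$ and $k\in\mathbb Z$.*

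The common shift is thus taken modulo $2\pi/\omega_0$, since the samples see delays only modulo that period. If $\omega_0\le\pi/\tau_{\max}$, it is an ordinary shift.

For almost all filters, $H_n$ has no zero on $\mathcal K_n$. In that case $(\hat h_n)$ reproduces (2) for some $\hat F$ exactly when each $\hat H_n$ has no zero on $\mathcal K_n$ and

$$\hat H_n/\hat H_1=H_n/H_1\quad\text{on }\mathcal K_n,\qquad n=2,\dots,N.\tag{3}$$

We call such a tuple a *competitor*. The question is for which $(K_1,\dots,K_N)$ almost every tuple of filters has only the competitors allowed by Definition 1.

## 3. IDENTIFIABILITY RESULTS

**Theorem 1 (Rate Region).** *Under A1–A3, Lebesgue-almost every tuple of filters (1) is identifiable if and only if*

$$K_N\ge2L+1\qquad\text{and}\qquad\sum_{n=2}^N(K_n-2L)\ge2L-1.\tag{4}$$

With equal rates, the threshold is the least odd integer $K\ge 2L+(2L-1)/(N-1)$. Necessity is proved in Theorem 2, and sufficiency follows from Theorems 3 and 4.

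### 3.1. Exponential Sums and Their Conormal Spaces

Let $\mathcal E$ be the set of sequences $H(k)=\sum_{\ell=1}^La_\ell u_\ell^k$ with nonzero complex amplitudes $a_\ell$ and distinct nonzero complex nodes $u_\ell$. It is a smooth irreducible variety of dimension $2L$. Its tangent vectors at $H$ are the sequences $\sum_\ell(b_\ell+b'_\ell k)u_\ell^k$.

We often use Prony's uniqueness property: a tangent vector, or a difference of two sums with at most $L$ terms, is zero if it vanishes at $2L$ consecutive integers.

The group $G=\{(\alpha\beta^k)_k:\alpha,\beta\in\mathbb C^*\}$ acts on $\mathcal E$ by multiplication. The tangent space of the orbit of $H$ consists of the sequences $(\alpha+\beta k)H$.

Let $I$ be a window with $|I|>2L$. Let $X_I\subset\mathbb C^I$ be the algebraic set of sequences that satisfy some nontrivial recurrence $\sum_{s=0}^LU_sH(k+s)=0$ within $I$. It is the image of a rank-$L$ vector bundle over $\mathbb P^L$, so it is irreducible and equals the closure of $\mathcal E|_I$. Near a point of $\mathcal E|_I$ the recurrence is unique up to scale and varies analytically. Hence restriction identifies $\mathcal E$ with an open subset of $X_I$.

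Identify a vector $\lambda$ supported on $I$ with $\sum_k\lambda_kz^k$. Let $D_I$ be the space of such vectors that are orthogonal to all affine sequences, that is, divisible by $(z-1)^2$. For $H\in\mathcal E$ with no zero on $I$, define the *conormal space*

$$\Lambda_I(H)=\Big\{\lambda\in\mathbb C^I:\ \sum_k\lambda_k\frac{\delta H(k)}{H(k)}=0\ \text{ for every tangent vector }\delta H\Big\}.$$

Equivalently,

$$\lambda\in\Lambda_I(H)\iff \sum_k\frac{\lambda_k}{H(k)}z^k\ \text{ vanishes at least doubly at each node of }H.\tag{5}$$

This is a subspace of $D_I$ of dimension $|I|-2L$, and it is constant on $G$-orbits.

For $v\in\mathbb C^{L-1}$, let $\Lambda^0_I(v)$ consist of the polynomial multiples of $z^{\min I}(z-1)^2\prod_\ell(z-v_\ell)^2$ supported on $I$. For generic $v$, it is the limit of $\Lambda_I(1+\varepsilon\sum_\ell v_\ell^k)$ as $\varepsilon\to0$.

**Lemma 1 (Transversality and Symmetry).** *Let $|I|>2L$.*

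*(a) Fix a subspace $W\subset D_I$. For generic $H$, either $\Lambda_I(H)\cap W=0$ or $\Lambda_I(H)+W=D_I$. The same holds for $\Lambda_I^0(v)$ with generic $v$. In particular, the spaces $\Lambda_I(H)$ together span $D_I$.*

*(b) If $g\in(\mathbb C^*)^I$ and $gX_I\subset X_I$, then $g$ is the restriction of an element of $G$.*

*Proof.* (a) Divide by $z^{\min I}(z-1)^2$. The claim for $\Lambda^0_I$ says that reduction modulo $\prod_\ell(z-v_\ell)^2$ has rank $r=\min(\dim W,2L-2)$ on $W$. This condition is open, so one example suffices.

Take all $v_\ell$ equal to $v$. The reduction then records the derivatives of orders $0,\dots,2L-3$ at $v$. It has rank $r$ wherever the Wronskian of $r$ independent elements of $W$ is nonzero. The claim for $\Lambda_I$ follows by openness and the limit above. For the last assertion, take $W$ to be the span of all the $\Lambda_I(H)$.

(b) By passing to overlapping subwindows and translating, we may take $I=[0,2L]$. Then $X_I$ is the irreducible zero set of $\Delta_L(H)=\det(H(r+s))_{0\le r,s\le L}$. So $\Delta_L(gH)$ is a constant multiple of $\Delta_L(H)$.

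The coefficients of $H(2L)$ and $H(0)$ in $\Delta_L$ are the determinants $\Delta_{L-1}$ on $[0,2L-2]$ and $[2,2L]$. By iteration, the same proportionality holds for $\Delta_1$ on every $[2r,2r+2]\subset I$ and for $\Delta_2$ on every $[2r,2r+4]\subset I$.

The first case gives $g(k-1)g(k+1)=g(k)^2$ for odd $k$. The second gives it for even interior $k$, by comparing the monomials $H(k-1)H(k)H(k+1)$ and $H(k)^3$. Thus $g$ is geometric. □

Now take windows $I_1=I_2\supseteq I_3\supseteq\dots\supseteq I_N$ with $e_n=|I_n|-2L\ge1$. Write $D_n=D_{I_n}$ and $\Lambda_n=\Lambda_{I_n}(H_n)$. A *relation* is a tuple of vectors $\lambda_n\in\Lambda_n$ with $\sum_n\lambda_n=0$.

**Lemma 2 (Relations).** *Let $(H_n)\in\mathcal E^N$ be generic.*

*(a) If $\sum_{n\ge2}e_n=2L-2$, there is no nonzero relation. The same holds for the spaces $\Lambda^0_{I_n}(v_n)$ with generic $(v_n)$.*

*(b) If $\sum_{n\ge2}e_n=2L-1$, the relations form a line. As $(H_n)$ varies over any dense open set, their parts $(\lambda_2,\dots,\lambda_N)$ span $D_2\times\dots\times D_N$.*

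*Proof.* Let $A$ be the set of indices at which some relation is nonzero, and suppose $A\ne\emptyset$. For $n\in A$, the space $\Lambda_n$ meets $W=D_n\cap\sum_{m\in A\setminus\{n\}}\Lambda_m$ nontrivially. Lemma 1(a), applied with the other filters fixed, gives

$$D_n\subset\sum_{m\in A}\Lambda_m\qquad(n\in A).\tag{6}$$

So this sum equals $D_a$, where $a=\min A$. The space of relations therefore has dimension

$$\sum_{n\in A}e_n-\dim D_a=\sum_{n\in A\setminus\{a\}}e_n-(2L-2).$$

This number must be positive, which is impossible in case (a). In case (b), a nonzero relation exists because $\sum_ne_n=\dim D_1+1$. The formula then forces $A=[N]$ and dimension one.

Finally, suppose that fixed linear forms $w_n$ on $D_n$, with $w_1=0$, satisfy $\sum_nw_n(\lambda_n)=0$ for the generic relation. Embed $D_n$ in $D_1\oplus\mathbb C$ by $\lambda\mapsto(\lambda,w_n(\lambda))$. The relation survives, so the argument for (6) applies to the embedded spaces. The sum of the embedded $\Lambda_n$ has dimension $\dim D_1$ and contains every embedded $D_n$. It must equal $D_1\oplus0$, so every $w_n$ is zero. □

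### 3.2. Necessary Conditions

**Theorem 2 (Lower Bound).** *Assume A1–A3, and put $E=\sum_{n\ge2}(K_n-2L)$.*

1. *If $K_N<2L$ or $E\le2L-3$, almost no tuple of filters is identifiable.*
2. *If $K_N>2L$ and $E=2L-2$, the non-identifiable tuples contain a nonempty Euclidean open set.*

Since $K_N$ is odd, these cases cover every violation of (4).

*Proof.* 1) Conjugate-symmetric sequences on $\mathcal K_n$ form a real space of dimension $K_n$. If $E\le2L-3$, the ratios (3) give a real-analytic map from $2NL$ parameters to at most $2NL-3$ values. Off a null set its rank is locally constant, so its fibres have dimension at least three. An ambiguity class has dimension two.

If $K_N<2L$, the same reasoning deforms $h_N$ alone without changing its samples.

2) Put $M=L-1$ and $e_n=K_n-2L$. The filters built below have no spectral zeros, so we may take $\mathcal K_1=\mathcal K_2$.

Let $\mathcal B$ be the real $2M$-dimensional manifold of sums $\sum_{\ell=1}^Mb_\ell e^{-\mathrm jk\omega_0\sigma_\ell}$ with nonzero real $b_\ell$ and distinct $\sigma_\ell\in(0,\tau_{\max}/4)$. We use filters with one dominant spike:

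$$H_n(k)=e^{-\mathrm jk\omega_0\tau_{\max}/2}\big(1+\varepsilon B_n(k)\big),\qquad B_n\in\mathcal B.$$

Let $\partial^2$ be the centred second difference, and let $\mathcal K_n^\circ$ be $\mathcal K_n$ without its endpoints. Define

$$\Phi_\varepsilon(B)=\Big(\varepsilon^{-1}\partial^2\big[\log(1+\varepsilon B_n)-\log(1+\varepsilon B_1)\big]\Big|_{\mathcal K_n^\circ}\Big)_{n\ge2}.$$

Since $E=2M$, both domain and target have real dimension $2MN$. The map extends analytically to $\varepsilon=0$, where it equals $(C_n-C_1)_{n\ge2}$ with $C_n=\partial^2B_n$. The operator $\partial^2$ multiplies each amplitude by a nonzero real number, so it is a diffeomorphism of $\mathcal B$.

A covector annihilating the Jacobian of $\Phi_0$, multiplied by $(z-1)^2/z$, gives a relation among the spaces $\Lambda^0_{\mathcal K_n}(v_n)$, where $v_n$ lists the nodes of $C_n$. By Lemma 2(a), the Jacobian is invertible whenever the delays avoid a certain null set.

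We now find two points with the same image under $\Phi_0$. Choose $C_1,C_1'\in\mathcal B$ with disjoint delays, and set $C_2=-C_1'$ and $C_2'=-C_1$. For $n\ge3$ we need

$$C_n'-C_n=C_1'-C_1\quad\text{on }\mathcal K_n^\circ.\tag{7}$$

One solution is $(C_n,C_n')=(C_1,C_1')$. Since $2e_n\le e_2+e_n\le2M$, the system (7) has $2M+e_n\le3M$ equations. Its derivative with respect to the amplitudes of $C_n$ and all parameters of $C'_n$ is a confluent Vandermonde matrix with $3M$ columns, so it is onto. By the implicit function theorem, the delays of $C_n$ can be perturbed freely while (7) is maintained.

The delays of $(C_1,\dots,C_N)$ therefore range over an open set. We obtain $B,B'$ with $B_1\ne B_1'$ and $\Phi_0(B)=\Phi_0(B')$, and with an invertible Jacobian at $B$.

Fix a small $\varepsilon>0$. By the inverse function theorem with a parameter, every $\tilde B'$ near $B'$ has a partner $\tilde B$ near $B$ with the same value of $\Phi_\varepsilon$. Their log-ratios differ by sequences $\alpha_n+\mathrm j\beta_nk$ with real $\alpha_n,\beta_n=O(\varepsilon)$. A small rescaling and shift of each channel $n\ge2$ of the partner makes (3) exact.

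The two tuples are inequivalent, because their first filters have the same dominant spike and different weak spikes. Finally, apply the same small channelwise rescalings and shifts to both. This produces an open set of non-identifiable tuples. □

### 3.3. Sufficient Conditions for Two Channels

**Theorem 3 (Ratio of Two Exponential Sums).** *Let $I$ be a window of $4L-1$ points, and let $(P,Q)\in\mathcal E^2$ be generic. If $P',Q'\in X_I$ have no zeros and $P'/Q'=P/Q$ on $I$, then $(P',Q')=(gP,gQ)$ for some $g\in G$.*

By translation we take $I=[0,4L-2]$. Put $J=[L-1,3L-1]$ and $S=I\setminus J$, so that $|J|=2L+1$ and $|S|=2L-2$. The proof uses the sequence

$$c(k)=\prod_{r=0}^{L-2}(q^k-q^r),\qquad q=e^{2\pi\mathrm j/(3L)}.$$

Its zeros in $I$ are exactly the points of $S$. Its nodes are $1,q,\dots,q^{L-1}$. All its amplitudes are nonzero, because a nonzero sum with fewer than $L$ terms cannot have $L-1$ consecutive zeros. Hence $c\in\mathcal E$.

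Call $(P,Q)\in\mathcal E^2$ *regular* if three conditions hold:

- $Q$ has no zero on $I$.
- The functions $P\mapsto P(k)$, $k\in S$, have independent differentials at $P$.
- The kernel of the differential of $(P,Q)\mapsto(P/Q)|_I$ is the tangent space of the $G$-orbit.

Regularity is a Zariski-open condition. By the constant rank theorem, pairs near a regular point that have the same ratio on $I$ lie in one orbit.

**Lemma 3.** *The pair $(c,Q)$ is regular whenever $Q$ has no zero on $I$.*

*Proof.* A tangent vector at $c$ has the form $p_1(q^k)+kp_2(q^k)$, where $p_1,p_2$ are polynomials of degree less than $L$. Suppose it vanishes on $S$. Comparing $k=r$ with $k=r+3L$ gives $p_1(q^r)=p_2(q^r)=0$ for $0\le r\le L-2$. The vector is therefore $(\alpha+\beta k)c$, which proves the independence condition.

If $Q\,\delta P-c\,\delta Q=0$ on $I$, then $\delta P$ vanishes on $S$, so $\delta P=(\alpha+\beta k)c$. It follows that $\delta Q=(\alpha+\beta k)Q$ on $J$, and hence everywhere. □

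List $S$ as $k_1,\dots,k_{2L-2}$ so that each $I_i=I\setminus\{k_1,\dots,k_i\}$ is a window. Let $A_i$ be the irreducible component through $c$ of

$$\{P\in\mathcal E:P(k_1)=\dots=P(k_i)=0\}.$$

By Lemma 3, $A_i$ is well defined, has dimension $2L-i$, and contains $A_{i+1}$. It is $G$-invariant. A generic pair in $A_i\times\mathcal E$ is regular, and its first member has no zero on $I_i$.

Let $\Psi_i(P,Q)=(P/Q)|_{I_i}$ on $A_i\times\mathcal E$. At regular points its rank is $4L-i-2=|I_i|-1$. The closure $V_i$ of its image is thus an irreducible hypersurface in $\mathbb C^{I_i}$.

Near a regular point, choose a nonzero analytic covector $\nu$ annihilating the image of $d\Psi_i$. We call the vector

$$\lambda_k=\nu_kP(k)/Q(k),\qquad k\in I_i,$$

the *conormal at level $i$*. It is defined up to scale. Varying $Q$ alone shows that $\lambda\in\Lambda_{I_i}(Q)$.

**Lemma 4.** *If $w\in\mathbb C^{I_i}$ is orthogonal to every conormal at level $i$, then $w$ is affine.*

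*Proof.* At $(c,Q)$ the conormal is supported on $J$. It is nonzero, since otherwise $\nu$ would give a dependence among the differentials of $P(k)$, $k\in S$. Hence it spans the line $\Lambda_J(Q)$. By Lemma 1(a), $w$ is affine on $J$. After subtracting an affine sequence, we may assume $w=0$ on $J$.

Suppose $w_k\ne0$ for some $k\in I_i\setminus J$. Choose a tangent vector $\delta P$ at $c$ that equals $1$ at $k$ and $0$ on the rest of $S$. It is tangent to $A_i$. Differentiating the identity

$$\sum_{m\in I_i\setminus J}w_m\nu_mP(m)/Q(m)=0$$

along $\delta P$ gives $\nu_k=0$ at $(c,Q)$, for every $Q$ without zeros on $I$.

Since $\nu$ annihilates $\delta P/Q$, we obtain $\sum_{m\in J}\lambda_m\,\delta P(m)/c(m)=0$ for all these $Q$. By Lemma 1(a), $\delta P(m)=(\alpha+\beta m)c(m)$ on $J$, and hence everywhere. This contradicts $\delta P(k)=1$ and $c(k)=0$. □

*Proof of Theorem 3.* We prove the following claim by downward induction on $i$. The theorem is the case $i=0$, $Z=X_I$.

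> $(\mathrm C_i)$ Let $Z\subset X_I$ be a $G$-invariant closed algebraic set of dimension at most $2L-i$, whose members vanish at $k_1,\dots,k_i$. Let $(P,Q)\in A_i\times\mathcal E$ be generic. If $P'\in Z$ and $Q'\in X_{I_i}$ have no zeros on $I_i$ and satisfy $P'/Q'=P/Q$ there, then $P'\in GP$.

We may assume that $Z$ is irreducible and that no coordinate in $I_i$ vanishes identically on it. The ratios $P'/Q'$ then form an irreducible set of dimension at most $(2L-i)+2L-2=\dim V_i$. If its closure differs from $V_i$, a generic pair has no competitor and the claim is vacuous. So we assume

$$P'/Q'\in V_i\quad\text{for all }P'\in Z\text{ and all zero-free }Q'\in X_{I_i}.\tag{8}$$

The ratios with $Q'\notin\mathcal E$ form a set of smaller dimension. Hence, for generic $(P,Q)$, the ratio is a smooth point of $V_i$ with normal $\nu$, and every competitor has $Q'\in\mathcal E$. Varying $Q'$ in (8) then shows that the conormal of $(P,Q)$ satisfies

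$$\lambda\in\Lambda_{I_i}(Q').\tag{9}$$

*Base case.* For $i=2L-2$ we have $I_i=J$, and $A_i$ is the closure of $Gc$. The zero-free points of $V_i$ are the sequences $c/Q''$ with zero-free $Q''\in X_J$. So (8) gives $(c/P')X_J\subset X_J$. By Lemma 1(b), $P'=gc$ on $J$ for some $g\in G$. Both sides vanish on $S$, so $P'\in Gc=GP$.

*Inductive step.* Assume $(\mathrm C_{i+1})$ and put $k=k_{i+1}$. We take $k$ to be the right endpoint of $I_i$. The left endpoint is treated in the same way, with the reciprocals of the nodes.

Suppose that $(\mathrm C_i)$ fails for $Z$. The failure set is constructible and dense, so it contains a dense open set $O$. We shrink $O$ so that all competitors over it have $Q'\in\mathcal E$ and satisfy (9).

The set $Z'=Z\cap\{P'(k)=0\}$ has dimension at most $2L-i-1$. Choose a regular point $(P_0,Q_0)\in A_{i+1}\times\mathcal E$ such that:

- $P_0$ has no zero on $I_{i+1}$;
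- the conclusion of $(\mathrm C_{i+1})$ for $Z'$ holds at this point;
- its conormal $\bar\lambda$ at level $i+1$ is orthogonal to no non-affine integer vector.

By Lemma 4, these requirements exclude only countably many proper subvarieties. The last one implies that every entry of $\bar\lambda$ is nonzero.

Take an algebraic curve in $A_i\times\mathcal E$ through $(P_0,Q_0)$ that meets $O$. Lift it to a curve in the constructible set of pairs with inequivalent competitors, and pass to a smooth completion. This gives an analytic arc $(P_t,Q_t)$ through $(P_0,Q_0)$, lying in $O$ for small $t\ne0$. It also gives competitors $(P'_t,Q'_t)$, meromorphic in $t$, with $P'_t\notin GP_t$.

By regularity, the level-$i$ conormal $\lambda(t)$ is analytic at $t=0$. Its $k$th entry vanishes there because $P_0(k)=0$. The restriction of $\nu(0)$ to $I_{i+1}$ annihilates the image of $d\Psi_{i+1}$. This restriction is nonzero, because $P(k)$ has nonzero differential on $A_i$. So we may normalize $\lambda(0)=(\bar\lambda,0)$.

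*Step 1: the competitor converges away from $k$.* Let $w_m$ be the order of $Q'_t(m)$ at $t=0$. By (9),

$$\sum_{m\in I_i}\lambda_m(t)\,t\frac{d}{dt}\log Q_t'(m)=0.$$

Letting $t\to0$ gives $\sum_{m\in I_{i+1}}\bar\lambda_mw_m=0$. Hence $w_m=\alpha+\beta m$ on $I_{i+1}$ for some integers $\alpha,\beta$. Multiply the competitor by $(t^{-\alpha-\beta m})_m\in G$. Then $Q'_t$ and $P'_t=Q'_tP_t/Q_t$ have finite nonzero limits on $I_{i+1}$.

*Step 2: the competitor acquires the zero at $k$.* By (5) and (9), each node of $Q'_t$ is a double root of $\sum_{m\in I_i}\lambda_m(t)z^{m-k}/Q'_t(m)$. Differentiation removes the uncontrolled term $m=k$. Each node is therefore a root of

$$\sum_{m\in I_{i+1}}(m-k)\frac{\lambda_m(t)}{Q'_t(m)}\,z^m.$$

These coefficients converge, and the highest one, at $m=k-1$, has a nonzero limit. Thus the nodes of $Q_t'$ stay bounded, and so do the coefficients of its monic recurrence. That recurrence expresses $Q'_t(k)$ through the preceding $L$ values. Hence $Q'_t(k)$ is bounded, and

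$$P'_t(k)=Q'_t(k)P_t(k)/Q_t(k)\longrightarrow0.$$

*Step 3: the competitor is equivalent to the true pair.* The limit of $P'_t$ lies in $Z'$, and the limit of $Q'_t|_{I_{i+1}}$ lies in $X_{I_{i+1}}$. By $(\mathrm C_{i+1})$, after multiplication by a fixed element of $G$, these limits are $P_0$ and $Q_0|_{I_{i+1}}$. Since $\mathcal E$ is open in $X_I$ and in $X_{I_{i+1}}$, we get $(P'_t,Q'_t)\to(P_0,Q_0)$ in $\mathcal E^2$.

The ratios $P_t'/Q_t'$ and $P_t/Q_t$ agree on all of $I$, because both vanish at $k_1,\dots,k_i$. Regularity now gives $P_t'\in GP_t$ for small $t$, a contradiction. □

### 3.4. Sufficient Conditions for Any Number of Channels

**Theorem 4 (Nested Windows).** *Let $I_1\supseteq\dots\supseteq I_N$ be windows with $|I_N|\ge2L$ and $\sum_{n\ge2}(|I_n|-2L)\ge2L-1$. Let $(H_n)\in\mathcal E^N$ be generic. Suppose that each $\hat H_n$ is an exponential sum with at most $L$ terms and no zero on $I_n$, and that $\hat H_n/\hat H_1=H_n/H_1$ on $I_n$ for $n\ge2$. Then there is one $g\in G$ with $\hat H_n=gH_n$ for all $n$.*

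*Proof.* It suffices to show that $\hat H_1\in GH_1$, since Prony's property then settles the other channels. We may discard channels and samples. So we assume $I_1=I_2$, all $e_n=|I_n|-2L\ge1$, and $\sum_{n\ge2}e_n=2L-1$. If two channels remain, Theorem 3 applies. Let $N\ge3$.

*Step 1: competitors share the relation.* Consider the map $\Psi=\big((H_n/H_1)|_{I_n}\big)_{n\ge2}$ into the torus $T=\prod_{n\ge2}(\mathbb C^*)^{I_n}$. In logarithmic coordinates, $(\lambda_2,\dots,\lambda_N)$ annihilates the image of $d\Psi$ exactly when it forms a relation together with $\lambda_1=-\sum_{n\ge2}\lambda_n$. By Lemma 2(b), the closure $V$ of the image is an irreducible hypersurface, of dimension $2NL-2$.

Tuples in which some sum has fewer than $L$ terms give ratios in a set of dimension at most $2NL-4$. Hence, for generic $H$, the point $\Psi(H)$ is smooth on $V$ and every competitor lies in $\mathcal E^N$. The image of $d\Psi$ at a competitor is tangent to $V$ at the same point. Therefore

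$$\lambda_n\in\Lambda_{I_n}(H_n)\cap\Lambda_{I_n}(\hat H_n),\qquad n\in[N].\tag{10}$$

*Step 2: the conormals of $V$ are dense in $D_2\times\dots\times D_N$.* Near a generic point, write $V$ in logarithmic coordinates as a graph $y_0=\varphi(y)$, with $\nabla\varphi$ of constant rank. The function $\psi=y\cdot\nabla\varphi-\varphi$ satisfies $d\psi=y\cdot d(\nabla\varphi)$. It therefore descends to the local image $\Sigma$ of $\nabla\varphi$. The fibre over $p\in\Sigma$ lies in the affine space

$$\{y:\ y\cdot\xi=d\psi_p(\xi)\text{ for all }\xi\in T_p\Sigma\},$$

which has the same dimension as the fibre. Also, $\varphi$ is affine along the fibre. So the sets on which the conormal line is constant are locally affine spaces, of some dimension $d$.

These sets are also fibres of an algebraic map on $V$. The Zariski closure of the exponential of an open piece of an affine space is a coset of a subtorus. Hence each fibre is locally a coset of a $d$-dimensional subtorus. There are only countably many subtori, so by continuity the subtorus is the same for all nearby fibres.

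By irreducibility of $V$, every conormal annihilates the Lie algebra of this subtorus. Lemma 2(b) gives $d\le\dim T-\sum_{n\ge2}\dim D_n$. The conormals thus fill a set of dimension $\dim V-d+1\ge\sum_{n\ge2}\dim D_n$, as claimed.

*Step 3: the ratio of the two solutions lies in $G$.* The pairs $(H,\lambda)$ with $\lambda\in\Lambda_{I_n}(H)$ form an irreducible variety of dimension $\dim D_n+2$. The group $G$ acts on it without changing $\lambda$. Two facts follow.

- For generic $\lambda\in D_n$, only finitely many orbits $GH$ satisfy $\lambda\in\Lambda_{I_n}(H)$.
- If $H$ is confined to a proper closed $G$-invariant subset of $\mathcal E$, the spaces $\Lambda_{I_n}(H)$ do not fill a dense subset of $D_n$.

Suppose the theorem fails. By constructibility, every tuple in a dense open set has a competitor with $\hat H_1\notin GH_1$. By Step 2, the conormals of these tuples fill a dense constructible set. Since $D_1=D_2$, we may use $(\lambda_1,\lambda_3,\dots,\lambda_N)$ as coordinates on it. Because $N\ge3$, we can fix a generic $\lambda_1$ while $\lambda_N$ still ranges over a dense subset of $D_N$.

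By (10) and the first fact, $H_1$ and $\hat H_1$ then lie in finitely many fixed orbits. So $(\hat H_1/H_1)|_{I_N}$ takes finitely many values modulo $G$. One value $\gamma$ occurs for a dense set of $\lambda_N$.

On $I_N$ we have $\hat H_N=(\hat H_1/H_1)H_N$. The corresponding filters $H_N$ therefore lie in the closed $G$-invariant set $\{H\in\mathcal E:\gamma H\in X_{I_N}\}$. By the second fact, this set is all of $\mathcal E$. Lemma 1(b) gives $\gamma\in G$. For these tuples $\hat H_1=gH_1$ on $I_N$ with $g\in G$, and hence everywhere. This is a contradiction. □

*Proof of Theorem 1.* Necessity is Theorem 2. If (4) holds, apply Theorem 4 with $I_n=\mathcal K_n$. The exceptional tuples satisfy a nonzero polynomial equation in the amplitudes and nodes. Substituting real amplitudes and the nodes $e^{-\mathrm j\omega_0\tau_{n,\ell}}$ gives a nonzero real-analytic function, whose zero set is null.

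Outside this set, every competitor has the form $\hat H_n=\alpha\beta^kH_n$. Both tuples have real amplitudes and nodes on the unit circle, so $\alpha$ is real and $|\beta|=1$. □

With a known source, centred windows require $K_n\ge 2L+1$. By Theorem 1, an unknown source needs no higher rate on any channel exactly when $N\ge2L$. For example, with $L=10$ the design of [1] has a peak of $200$ samples. For almost every tuple of filters, the optimal peak is $39$ with two channels, $31$ with three, and $21$ with twenty.

The words "almost every" cannot be dropped, even for filters whose Fourier transforms have no common complex zero. Take $\omega_0=2\pi/\tau_{\max}$. Give $h_1$ unit spikes at $r\tau_{\max}/L$ and $h_2$ unit spikes at $r\tau_{\max}/L^2$, for $0\le r<L$. Then $H_1(k)H_2(k)=0$ for $0<|k|<L^2$. On centred windows of up to $2L^2-1$ points, the source can therefore absorb any small delay of $h_2$ alone.

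## 4. CONCLUSION

For real off-grid filters and centred consecutive Fourier samples, condition (4) describes exactly when almost every instance of CT-S-MBD is identifiable. Beyond $2L$ samples each, channels $2,\dots,N$ must supply $2L-1$ further samples in total, with at least one from each. For complex amplitudes, Theorem 4 gives a sufficient condition, which we do not claim is necessary. Our results concern noiseless uniqueness. They do not provide an efficient algorithm or a stability bound at these rates.
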